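# On Optimal Mechanisms for a Buyer with Limited Demand and High Minimum Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a seller with $n$ items and a single buyer who can use at most $k<n$ of them. The buyer's values are independent and uniform on $[c,c+1]$. I determine the revenue-optimal mechanism for every $n$ and $k$ when $c$ exceeds an explicit threshold. The solution extends to symmetric polymatroid constraints. The seller posts a price for the uniform lottery, and sells every other full allocation at a surcharge that depends only on its $\ell_1$ distance from that lottery. A recursion on functions of two variables gives the surcharge. Above the threshold every optimal mechanism is randomized, and for $n=2k\ge4$ every optimal mechanism has an uncountable menu.

I then consider a unit-demand buyer whose values have a common minimum $c$ and any positive, continuously differentiable joint density on a box. I give a necessary and sufficient condition for item prices to be optimal at large $c$, answering a question of Thirumulanathan (2026) for these densities. For two items, the condition is that upgrades in the two possible directions earn different revenues.

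## 1. Introduction

Consider a seller who offers several items to one buyer and knows only the distribution of his values. Fix the shape of this distribution, and move its support away from the origin. For an additive buyer, the optimal mechanism tends to become simple. Thirumulanathan (2026) shows that it becomes deterministic for two independent items with positive, smooth, nondecreasing densities. Daskalakis et al. (2017) show that it becomes a single bundle price for any number of i.i.d. uniform items.

Thirumulanathan observes that the known unit-demand solutions follow no such pattern. At high valuations, a uniform square calls for a lottery, whereas any other uniform rectangle calls for item prices. He asks which distributions lead to a deterministic mechanism. Behind this question lies a broader one: what is the optimal mechanism at high valuations when the buyer cannot use all the items?

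I prove three results.

* **An exact solution (Theorem 1).** Let the values be i.i.d. uniform on $[c,c+1]$ with $c$ large. Let the buyer demand $k$ of the $n$ items, or face any other non-additive symmetric polymatroid constraint. Then the optimal price of a full allocation depends on one number: the amount of probability that must be moved to obtain it from the uniform lottery. I compute the price function and show that the optimum is unique up to averaging over relabellings of the items.
* **Uncountable menus (Theorem 2).** In the same setting with $n=2k\ge4$, no finite or countable menu is optimal. The distribution that makes one price optimal for an additive buyer thus requires a continuum of lotteries when he wants half of the items.
* **A characterization of determinism (Theorem 3).** For unit demand and any positive, continuously differentiable joint density on a box, I give a criterion, free of $c$, for item prices to be optimal at large $c$. For two items it compares two monopoly revenues and fails only when they tie. For three or more items it fails on an open set of densities.

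### 1.1 Method

I describe a type by the gaps between its consecutive ranked values. Integrating along the diagonal gives a relaxed problem on the simplex of gaps, and this problem separates over level sets. A compression argument orders the coordinates, which can then be eliminated one at a time.

The elimination needs certain threshold functions to be convex. So does incentive compatibility of the resulting solution. I obtain this convexity by showing that isotonic regression preserves concavity, jointly in the point and in the parameters of the domain. Finally, I show that the bound from the relaxed problem is attained exactly at finite $c$.

### 1.2 Prior Work

Thanassoulis (2004) showed that lotteries can raise the revenue from substitutes. Pavlov (2011a) solved the two-item unit-demand problem on $[c,c+1]^2$, and Thirumulanathan et al. (2019) solved it on uniform rectangles. Balestrieri et al. (2021) study lotteries over two substitutes with one-dimensional types. Kash and Frongillo (2016) extend transport duality to restricted allocations.

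For many items, Haghpanah and Hartline (2015) give conditions under which a uniform price is optimal. Hashimoto et al. (2025) show that on $[c,c+1]^n$ it is optimal exactly when $c$ is at most a threshold. Their result does not identify the optimum above that threshold.

For an additive buyer on $[0,1]^n$, Giannakopoulos and Koutsoupias (2018) defined recursive prices, which Basford and Condorelli (2026) proved optimal for all $n$. My recursion is in the same spirit, but it produces functions rather than numbers, and its menu can be infinite.

Several ingredients come from earlier work. Relaxing convexity and comparing monotone sets follows Daskalakis et al. (2013, 2017). The reduction along diagonals follows Pavlov (2011a, 2011b), and excluding a small corner of types is the argument of Armstrong (1996). Compression is a standard device of extremal combinatorics. Basford and Condorelli (2026) and Yin (2026) also rely on convex solutions of auxiliary problems, in additive settings.

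Section 2 sets up the model. Section 3 treats uniform values, Section 4 treats general densities, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminaries

There are $n\ge2$ items. The buyer's values are $z=c\mathbf 1+x$, and I call $x$ his type. Until Section 4, $x$ is uniform on $[0,1]^n$. Write $N=n-1$, $L=n+1$ and $\bar x=\frac1n\sum_i x_i$.

Fix weights $\alpha_1\ge\dots\ge\alpha_n\ge0$, not all equal. Put $A_j=\alpha_1+\dots+\alpha_j$ and $\kappa=A_n$. The feasible allocations form the symmetric polymatroid
$$Q=\Big\{q\in\mathbb R^n_+:\ \sum_{i\in S}q_i\le A_{|S|}\ \text{ for all nonempty }S\Big\}.$$
A buyer who demands $k$ items corresponds to $k$ weights equal to one and the rest zero. General weights describe a seller who places items in slots of different sizes. Equal weights, which I exclude, give the additive buyer.

An allocation is *full* if $\sum_iq_i=\kappa$. The *uniform lottery* is $q^0=(\kappa/n)\mathbf 1$. The distance of a full allocation from it is
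$$d(q)=\tfrac12\|q-q^0\|_1=\max_S\sum_{i\in S}(q_i-q_i^0).$$

**Definition 1.** A mechanism assigns $q(x)\in Q$ and a payment $t(x)$ to each type. Let $u(x)=z\cdot q(x)-t(x)$. The mechanism is *incentive compatible* if $u(x)\ge z\cdot q(x')-t(x')$ for all $x,x'$, and *individually rational* if $u\ge0$.

All mechanisms below have both properties. The *menu* is the set of pairs $(q(x),t(x))$. A mechanism is *deterministic* if it uses only vertices of $Q$.

The utility $u$ is convex, with subgradient $q(x)$ at $x$ (Rochet, 1987). Let $\partial^+$ and $\partial^-$ denote the unions of the upper and lower faces of the cube. Integration by parts gives the revenue as
$$\operatorname{Rev}(u)=(c+1)\int_{\partial^+}u-c\int_{\partial^-}u-L\int_{[0,1]^n}u.\tag{1}$$
The *symmetrization* of a mechanism is its average over all relabellings of the items. It is a mechanism with the same revenue.

I use three standard facts.

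* **(F1)** The $L^2$ projection of a function on an interval onto the nonincreasing functions is the derivative of the least concave majorant of its integral (Barlow et al., 1972).
* **(F2)** Let $T$ be a nonexpansive map of a Hilbert space that has a fixed point. Then $F_l=\frac1{l+1}F_0+\frac l{l+1}TF_{l-1}$ converges in norm to the fixed point nearest to $F_0$ (Wittmann, 1992).
* **(F3)** Coordinatewise monotone subsets of a convex body have null boundary, and their indicators form a compact subset of $L^1$. A set whose indicator is a.e. nonincreasing in each coordinate agrees a.e. with a decreasing set.

## 3. Main Results

### 3.1 The Optimal Mechanism for Uniform Values

I begin by defining the prices. For $1\le j\le N$, let
$$\gamma_j=A_j-j\kappa/n>0.$$
This is the largest amount of probability that can be moved onto $j$ given items, starting from $q^0$. List these numbers in increasing order as $a_1\le\dots\le a_N$. Put $a_0=0$ and $\omega_j=a_j-a_{j-1}$.

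For $\theta\in\mathbb R$ and $y,t\in[0,L]$, start from $M_0(\theta,y)=(y-1)\mathbf 1\{\theta\ge0\}$ and define
$$\begin{aligned}
\Theta_j(y)&=\inf\{\theta:M_j(\theta,y)>0\},\\
\varphi_{j+1}(t)&=\inf_{t\le y\le L}\{\omega_{j+1}y+\Theta_j(y)\},\\
M_{j+1}(\theta,y)&=\int_0^yM_j(\theta-\omega_{j+1}t,\,t)\,\mathbf 1\{\varphi_{j+1}(t)\le\theta\}\,dt .
\end{aligned}\tag{2}$$
Here $\inf\emptyset=\infty$, and the recursion stops at $\Theta_N$. The *surcharge* for a distance $a\in[0,a_N]$ is
$$P(a)=a-\frac1L\inf_{0\le y\le L}\{\Theta_j(y)+(a-a_j)y\},\qquad j=\max\{i:a_i\le a\}.\tag{3}$$
For instance, $\Theta_0(y)=0$ for $y>1$ and $\Theta_1(y)=2a_1$ for $y>2$, and both are infinite otherwise. In particular, $P(a)=(1-1/L)a$ for $a<a_1$.

I next define the threshold on $c$. Rank the coordinates of a type as $x_{(1)}\ge\dots\ge x_{(n)}$. Its *gaps* are $g_j=x_{(j)}-x_{(j+1)}$, and its *range* is $r=\sum_jg_j$. On the simplex $\mathcal G=\{g\in\mathbb R_+^N:r\le1\}$, let
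$$m(g)=Lr-n,\qquad w^*(g)=\max_{0\le a\le a_N}\Big\{\sum_{j}\min(a,\gamma_j)g_j-P(a)\Big\},\qquad B=\{w^*=0\}.$$
Set
$$g^*=n!\int_B|m(g)|\,g\,dg,\qquad \tau_0=\min_jg_j^*,\qquad c^*=\max\Big\{n,\ \frac{n!}{n^2\tau_0^{\,n-1}}\Big\}.$$
Lemma 4 below shows that the maximum defining $w^*$ is attained and that $\tau_0>0$.

**Theorem 1.** *Let the values be i.i.d. uniform on $[c,c+1]$ with $c>c^*$. Let $\tau>0$ solve $cn^2\tau^{n-1}+L\tau^n=n!$.*

*(a) It is optimal to let the buyer either leave or buy any full allocation $q\in Q$ at the price*
$$\kappa\Big(c+\frac\tau n\Big)+P\big(d(q)\big).$$
*His utility is $u^*(x)=\big(\kappa\bar x-\kappa\tau/n+w^*(g)\big)^+$.*

*(b) The symmetrization of every optimal mechanism has utility $u^*$.*

*(c) Every optimal mechanism gives $q^0$ to a positive measure of types. Hence none is deterministic.*

The mechanism has a simple reading. The buyer pays for the uniform lottery. For a further $P(a)$, he may move $a$ units of probability from the items he likes least to those he likes most. The surcharge does not depend on $c$. Only the types with $\sum_ix_i<\tau$ buy nothing.

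The proof rests on four lemmas. For $1\le j\le N$, let
$$\Sigma_j(y)=\{\xi:0\le\xi_1\le\dots\le\xi_j\le y\},\qquad C_j(\theta,y)=\Big\{\xi\in\Sigma_j(y):\sum_{i\le j}\omega_i\xi_i\le\theta\Big\}.$$
A *lower set* is a subset of $\Sigma_j(y)$ that is closed under decreasing coordinates within $\Sigma_j(y)$. Write
$$\nu(E)=\int_E(\xi_1-1)\,d\xi .$$
Let $\lambda_j(\theta,y)$ be the supremum of the mean of $\xi_1$ over lower sets of positive volume in $C_j(\theta,y)$.

**Lemma 1.** *The function $\lambda_j$ is concave on $(0,\infty)^2$.*

Define $U_0=0$ and $U_j(\xi)=\max\{U_{j-1}(\xi)+\omega_j\xi_j,\ \varphi_j(\xi_j)\}$. Let $D_j(\theta,y)=\{\xi\in\Sigma_j(y):U_j(\xi)\le\theta\}$.

**Lemma 2.** *(a) For $1\le j\le N$ and $y\le L$, the maximum of $\nu$ over lower sets in $C_j(\theta,y)$ is $M_j(\theta,y)^+$. It is positive exactly when $\theta>\Theta_j(y)$, and is then attained by $D_j(\theta,y)$. The function $\Theta_j$ is convex and nonincreasing, and $\Theta_j(L)<a_jL$.*

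*(b) For $j=N$, $y=L$ and almost every $\theta$, the maximizer is unique up to null sets.*

To connect these sets to types, reorder the gaps as $\hat g_1,\dots,\hat g_N$ by the permutation that sorts $\gamma$ into $a$. Put
$$\xi_j=L(1-\hat g_j-\dots-\hat g_N).$$
This identifies $\mathcal G$ with $\Sigma_N(L)$, and gives $m=1-\xi_1$. Call a set *gap-increasing* if it is closed under increasing any gap within $\mathcal G$. Every lower set is gap-increasing.

**Lemma 3.** *For every gap-increasing $E\subseteq C_N(\theta,L)$, there is a lower set in $C_N(\theta,L)$ with the same volume and the same value of $\nu$.*

Let $\mathcal W$ be the set of Lipschitz functions $w:\mathcal G\to[0,\infty)$ with $\partial w/\partial g_j\le\gamma_j$ a.e. for all $j$. Convexity is not required. Put $J(w)=n!\int_{\mathcal G}mw\,dg$.

**Lemma 4.** *(a) The function $P$ is lower semicontinuous, and $w^*$ is the unique maximizer of $J$ on $\mathcal W$.*

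*(b) The set $B$ is convex, is closed under decreasing gaps, and contains all $g$ of sufficiently small range. Also $m\le0$ on $B$.*

*(c) For all $w\in\mathcal W$, we have $n!\int_{\mathcal G\setminus B}mw\le J(w^*)$. Moreover, $\int_{\mathcal G\setminus B}m\le0$ and $n!\int_B|m|\le1$.*

The lemmas and Theorem 1 are proved in Appendix A.

### 3.2 Examples

**Example 1 (one of two items).** Here $a_1=1/2$ and $\Theta_1(3)=1$, so $P(1/2)=1/6$. Either item costs $1/6$ more than the even lottery. This is the high-valuation mechanism of Pavlov (2011a).

**Example 2 (two of three items).** Here $(a_1,a_2)=(1/3,2/3)$. The recursion gives $\Theta_1(4)=2/3$ and $\Theta_2(4)=(2+2\sqrt3)/3$. Apart from ties, the buyers choose the following allocations and their permutations.

| Allocation | Distance | Surcharge |
|---|---|---|
| $(2/3,\,2/3,\,2/3)$ | $0$ | $0$ |
| $(1,\,2/3,\,1/3)$ | $1/3$ | $1/6$ |
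| $(1,\,1,\,0)$ | $2/3$ | $(3-\sqrt3)/6$ |

### 3.3 Uncountable Menus

The menus in both examples are finite. This already fails for a buyer who wants two of four items.

**Theorem 2.** *Let the buyer demand $k\ge2$ of $n=2k$ items, with values i.i.d. uniform on $[c,c+1]$ and $c>c^*$. Then every optimal mechanism has an uncountable menu.*

**Proof:** See Appendix A.

The proof identifies buyers who need the continuum. They value one item highly, one item very little, and the rest about equally. They secure their best item and drop their worst. The further probability that they move varies continuously with the spread of their middle values.

### 3.4 Discussion

*Tightness of the threshold.* The threshold $c^*$ is sufficient but not tight. In Example 1 it equals $27/8$, while Pavlov's mechanism is optimal from $c\approx1.372$. Also, $c^*$ grows at least as fast as $n!/n^2$. I do not determine the optimum below it.

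*The role of uniform values.* The explicit solution uses the fact that $m$ depends on the gaps only through their sum. I do not claim that pricing by distance is optimal for other densities. For unit demand, however, the question of determinism can be settled without an explicit solution.

## 4. Extension to General Densities

I now consider a unit-demand buyer, so $Q=\{q\ge0:\sum_iq_i\le1\}$. The values are still $z=c\mathbf 1+x$. The type $x$ has a positive, continuously differentiable density $f$ on $X=\prod_i[0,b_i]$. No independence, symmetry or monotonicity is assumed. A best deterministic mechanism posts a price for each item.

Let $\mathcal V$ be the set of convex functions on $\mathbb R^n$ whose subgradients are probability vectors. These are the utilities of menus that always allocate an item. Write
$$R(v)=\mathbb E[x\cdot\nabla v-v].$$
If every type participates, such a menu earns $c+R(v)$.

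Suppose item $i$ is sold at price $c$, and the other items are offered as upgrades. The best revenue from upgrades is
$$\rho_i=\max\Big\{R\big(\max_j(x_j-p_j)\big):p\ge0,\ p_i=0\Big\}.$$
Let $\rho=\max_i\rho_i$.

**Theorem 3.** *Under these assumptions, the following are equivalent.*

1. *Item prices are optimal for all sufficiently large $c$.*
2. *Item prices are optimal for an unbounded set of values of $c$.*
3. *There are an item $i$ and a number $t>0$ such that*
$$R(v)+v\big(t(\mathbf 1-e_i)\big)\le\rho\qquad\text{for all }v\in\mathcal V.\tag{4}$$

*Furthermore:*

*(a) Condition (4) requires $\rho_i>\rho_j$ for all $j\ne i$. It therefore fails for every exchangeable density.*

*(b) For $n=2$, the three statements hold if and only if*
$$\max_{p\ge0}\,p\Pr(x_2-x_1\ge p)\ \ne\ \max_{p\ge0}\,p\Pr(x_1-x_2\ge p).$$

*(c) For $n\ge3$, they fail for every such density on $[0,1]^n$ that is sufficiently close in $L^1$ to the uniform density.*

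**Proof:** See Appendix B.

The left side of (4) is the revenue above $c$ when participation is required of the single type $t(\mathbf 1-e_i)$ only. The condition says that item prices survive this relaxation.

Part (b) explains the contrast noted by Thirumulanathan (2026). On a uniform rectangle, the two upgrade revenues agree only for a square. When they agree, the seller can mix the two upgrade schemes at no cost. The mixture leaves very few types with low utility, so a small increase in all prices becomes profitable.

## 5. Conclusion

I derived the optimal mechanism for i.i.d. uniform values with a high minimum, for any number of items and any non-additive symmetric polymatroid constraint. The seller charges for distance from the uniform lottery. This mechanism is easy to describe, yet it is always randomized and can require uncountably many lotteries.

For unit demand, I also characterized the positive, continuously differentiable densities on a box for which high valuations make item prices optimal. The criterion is in closed form for two items. A closed form for more items, and the optimal mechanism at intermediate valuations, are left for future work.

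## APPENDIX

## A. Proofs in Section 3

**Proof of Lemma 1.** Write $p=(\theta,y)$. The set $\Omega=\{(\xi,p):\xi\in\operatorname{int}C_j(p)\}$ is open and convex. For fixed $p$, let $\Pi_i$ be the projection of $L^2(C_j(p))$ onto the cone of functions that are nonincreasing in $\xi_i$. It acts separately on each line in direction $i$.

*Step 1: $\Pi_i$ preserves concavity on $\Omega$.* Let $F$ be bounded and concave on an interval $(\ell,h)$. Then $F$ first rises and then falls. By (F1), its projection equals the largest running mean of $F$ up to the point where that mean is reached, and equals $F$ afterwards. Equivalently,
$$\Pi F(t)=\min\Big\{\sup_{t\le s<h}F(s),\ \ \sup_{\ell<s<h}\int_0^1F\big(\ell+\sigma(s-\ell)\big)\,d\sigma\Big\}.$$

Now let $F$ be concave on $\Omega$ and bounded for each $p$. The left endpoint of a line in direction $i$ is $\ell=\xi_{i-1}$, with $\xi_0=0$. This is linear in the remaining variables. Each of the two terms is therefore a partial supremum of a jointly concave function over a convex set. So both terms, and their minimum, are concave on $\Omega$.

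*Step 2: passage to the limit.* The map $T=\frac1j\sum_i\Pi_i$ is nonexpansive. Its fixed points form the cone $K$ of functions nonincreasing in every coordinate, because $\|\Pi_iF\|<\|F\|$ unless $\Pi_iF=F$.

Apply (F2) with $F_0=\xi_1$. Every iterate is concave on $\Omega$ and takes values in $[0,y]$. For each $p$, the iterates converge in $L^2$ to the projection of $\xi_1$ onto $K$. Uniformly bounded concave functions that converge in $L^2$ also converge pointwise in the interior. Hence the limit $F$ is concave on $\Omega$.

*Step 3: $\lambda_j(p)=\sup_\xi F(\xi,p)$.* For a lower set $E$ we have $\mathbf 1_E\in K$, so $\int_E(\xi_1-F)\le0$. This gives $\lambda_j\le\sup F$.

Conversely, let $s<\sup F$. Both functions $F\pm(F-s)^+$ lie in $K$, so $\int(\xi_1-F)(F-s)^+=0$. Thus $\int(\xi_1-s)(F-s)^+>0$. By the layer-cake formula, some lower set $\{F>s'\}$ has mean of $\xi_1$ greater than $s$.

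So $\lambda_j$ is a partial supremum of a concave function, and is concave. ∎

**Proof of Lemma 2.** (a) Each $\varphi_i$ is nondecreasing, and $U_j\ge\sum_{i\le j}\omega_i\xi_i$. So $D_j(\theta,y)$ is a lower set in $C_j(\theta,y)$. By (2) and Fubini's theorem, $\nu(D_j(\theta,y))=M_j(\theta,y)$.

I use induction on $j$. The function $\Theta_0$ is convex and nonincreasing, and $M_0>0$ exactly when $\theta\ge\Theta_0(y)$. The case of equality affects only null sets below, since $\omega_1>0$.

Assume the claims for indices below $j$, and let $E_0\subseteq C_j(\theta,y)$ be a lower set. At stage $i$, write
$$\zeta=(\xi_{i+1},\dots,\xi_j),\qquad b(\zeta)=\theta-\sum_{i<l\le j}\omega_l\xi_l,\qquad \xi_{j+1}=y.$$
I construct lower sets $E_i$ of vectors $\zeta$ such that
$$V_i=\int_{E_i}M_i\big(b(\zeta),\xi_{i+1}\big)\,d\zeta$$
is nondecreasing in $i$. We have $V_0=\nu(E_0)$. At the last stage $\zeta$ is the empty vector, so $V_j$ is either $0$ or $M_j(\theta,y)$. This will prove $\nu(E_0)\le M_j(\theta,y)^+$.

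Suppose $E_{i-1}$ is given, and write its points as $(t,\zeta)$ with $t=\xi_i$. The integrand of $V_{i-1}$ is
$$G(t,\zeta)=M_{i-1}\big(b(\zeta)-\omega_it,\ t\big).$$
By induction, $G>0$ exactly when $\psi(t)<b(\zeta)$, where $\psi(t)=\omega_it+\Theta_{i-1}(t)$ is convex.

Let $E_i$ consist of those $\zeta$ for which some $(t_0,\zeta_0)\in E_{i-1}$ satisfies $\zeta\le\zeta_0$ and $\psi(t_0)<b(\zeta_0)$. Put
$$\hat E=\{(t,\zeta):\zeta\in E_i,\ 0\le t\le\xi_{i+1},\ \varphi_i(t)\le b(\zeta)\}.$$
By (2), $\int_{\hat E}G=V_i$. I compare $\hat E$ with $E_{i-1}$.

* Every point of $E_{i-1}$ with $G>0$ lies in $\hat E$, because $\varphi_i\le\psi$. So $G\le0$ on $E_{i-1}\setminus\hat E$.
* Let $(t,\zeta)\in\hat E\setminus E_{i-1}$, with $(t_0,\zeta_0)$ as above. Since $E_{i-1}$ is a lower set, $t>t_0$. Also $\psi(t_0)<b(\zeta_0)\le b(\zeta)$. The function $\psi$ is continuous on $(t_0,L]$, so $\varphi_i(t)\le b(\zeta)$ yields $t_1\ge t$ with $\psi(t_1)\le b(\zeta)$. By convexity, $\psi(t)<b(\zeta)$ unless $t$ is the right endpoint of the interval $\{\psi<b(\zeta)\}$. So $G>0$ a.e. on $\hat E\setminus E_{i-1}$.

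Hence $V_i\ge V_{i-1}$, and the maximum of $\nu$ is $M_j^+$.

This maximum is nondecreasing in $(\theta,y)$. If it is positive at $\theta$, it remains positive at a slightly smaller $\theta'$, as one sees by intersecting the maximizer with $C_j(\theta',y)$. So it is positive exactly when $\theta>\Theta_j(y)$, and $\Theta_j$ is nonincreasing. The strict epigraph of $\Theta_j$ is $\{\lambda_j>1\}\cap\{y\le L\}$, which is convex by Lemma 1.

Finally, $C_j(a_jL,L)=\Sigma_j(L)$, and the mean of $\xi_1$ on this set is $L/(j+1)>1$. Thus $\Theta_j(L)<a_jL$.

(b) Suppose $M_i(\theta,y)=0$ and $D_i(\theta,y)$ has positive volume. Then $\lambda_i(\theta,y)=1$ by (a). Since $\lambda_i$ is homogeneous of degree one, such pairs $(\theta,y)$ form a null set. By Fubini's theorem, for almost every $\theta$ the following holds at each stage: for almost every $(t,\zeta)$ with $G=0$, the fibre $D_{i-1}(b(\zeta)-\omega_it,t)$ is null. At the first stage the fibre is a point or is empty, and the statement is immediate.

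Fix such a $\theta$, and let $E_0$ be a maximizer. Define
$$\tilde E_i=\{\xi:\zeta\in E_i,\ (\xi_1,\dots,\xi_i)\in D_i(b(\zeta),\xi_{i+1})\},\qquad \tilde E_0=E_0.$$
The sets $\tilde E_i$ and $\tilde E_{i-1}$ are the unions of these fibres over $\hat E$ and $E_{i-1}$ respectively. Since $V_i=V_{i-1}$, we have $G=0$ a.e. on the symmetric difference of $\hat E$ and $E_{i-1}$. So $\tilde E_i=\tilde E_{i-1}$ up to null sets. Hence $E_0$ is null or agrees a.e. with $D_N(\theta,L)$.

If $\theta>\Theta_N(L)$, only the second case is optimal. If $\theta<\Theta_N(L)$, a maximizer of positive volume would give $\lambda_N(\theta,L)=1$. Concavity would then force $\lambda_N(\theta',L)>1$ for every $\theta'>\theta$, contradicting $\theta<\Theta_N(L)$. ∎

**Proof of Lemma 3.** Consider the gap-increasing subsets of $C_N(\theta,L)$ with the given volume and value of $\nu$. By (F3), some closed set $E$ among them minimizes $\int_E\sum_i\xi_i$.

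Fix $j<N$. Hold $\sigma=\hat g_j+\hat g_{j+1}$ and all the other gaps fixed. Let $S(\sigma)\subseteq[0,\sigma]$ be the set of values of $\hat g_j$ that occur in $E$. Replace each nonempty $S(\sigma)$ by the interval $[0,|S(\sigma)|]$. This operation has three properties.

* It preserves volume and $\nu$, since $r$ is constant on each section.
* It keeps the set inside $C_N(\theta,L)$. That constraint reads $\sum_ia_i\hat g_i\ge a_N-\theta/L$. As $a_j\le a_{j+1}$, it cuts an initial interval from each section.
* The new set is gap-increasing. Raising one of the other gaps enlarges $S(\sigma)$. Also $S(\sigma+h)\supseteq S(\sigma)+[0,h]$, so $|S(\sigma+h)|\ge|S(\sigma)|+h$ when $S(\sigma)$ is nonempty. This allows either $\hat g_j$ or $\hat g_{j+1}$ to rise by $h$.

Along a section only $\xi_{j+1}$ varies, and it increases with $\hat g_j$. So the operation strictly lowers $\int_E\sum_i\xi_i$ unless it changes $E$ by a null set. By minimality, $\mathbf 1_E$ is a.e. nonincreasing in each of $\xi_2,\dots,\xi_N$. It is also nonincreasing in $\xi_1$, because raising $\hat g_1$ lowers $\xi_1$ alone. By (F3), $E$ agrees a.e. with a lower set. ∎

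**Proof of Lemma 4.** (a) Let $U^*=\max\{U_N,\Theta_N(L)\}$. I first show that
$$U^*=Lw^*+\omega\cdot\xi .\tag{5}$$

Since $\Theta_j$ is convex and nonincreasing, $\varphi_{j+1}$ is convex with slopes in $[0,\omega_{j+1}]$. Put $\pi_j(e)=\inf_y\{\Theta_j(y)+ey\}$. Convex conjugation gives
$$\varphi_{j+1}(t)-\omega_{j+1}t=\max_{0\le e\le\omega_{j+1}}\{\pi_j(e)-et\}.$$
So $U^*-\omega\cdot\xi$ is the maximum of
$$\pi_j(e)-e\xi_{j+1}-\sum_{i\le j}\omega_i\xi_i$$
over $0\le j\le N$ and $0\le e\le\omega_{j+1}$, where $\omega_{N+1}=0$. With $a=a_j+e$, this expression equals
$$L\Big(\sum_i\min(a,\gamma_i)g_i-a+\pi_j(e)/L\Big).$$

The function $M_{j+1}$ vanishes for $\theta<\varphi_{j+1}(0)$. Hence
$$\pi_{j+1}(0)=\Theta_{j+1}(L)\ge\varphi_{j+1}(0)=\pi_j(\omega_{j+1}).$$
When $a$ has several representations, the one with the largest $j$ therefore dominates, and this is the one used in (3). This proves (5). Since each $\pi_j$ is continuous, it also shows that $P$ is lower semicontinuous. As $P(0)=0$, we have $w^*\in\mathcal W$.

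Now take $w\in\mathcal W$, and set
$$U=Lw+\omega\cdot\xi=L(w-\gamma\cdot g)+La_N .$$
Each set $\{U\le\theta\}$ is gap-increasing and lies in $C_N(\theta,L)$. The set $\{U^*\le\theta\}$ is empty for $\theta<\Theta_N(L)$ and equals $D_N(\theta,L)$ for $\theta>\Theta_N(L)$. By Lemmas 2 and 3,
$$\int(1-\xi_1)(U-U^*)\,d\xi=\int_{\mathbb R}\big[\nu(U\le\theta)-\nu(U^*\le\theta)\big]\,d\theta\le0 .$$
The left side is a positive multiple of $J(w)-J(w^*)$. So $w^*$ is optimal.

Suppose equality holds. For almost every $\theta$, both level sets then maximize $\nu$ among gap-increasing subsets of $C_N(\theta,L)$. So do their union and intersection, by additivity of $\nu$. By Lemmas 3 and 2(b), the union and the intersection have the same volume. Thus the level sets agree a.e., and $w=w^*$.

(b) The function $w^*$ is convex, nondecreasing and nonnegative. This gives the first two claims.

For $a<a_1$ we have $P(a)=(1-1/L)a$. For $a\ge a_1$, taking $y=L$ in (3) gives
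$$P(a)\ge a_j-\Theta_j(L)/L>0 .\tag{6}$$
So $P(a)\ge\varepsilon a$ for some $\varepsilon>0$, and $B$ contains $\{r\le\varepsilon\}$. For small $a>0$ we have $w^*\ge a(r-1+1/L)=am/L$. Hence $m\le0$ on $B$.

(c) Let $\chi_l=(1-l\operatorname{dist}(g,\mathcal G\setminus B))^+$. For small $\eta>0$, the function $(1-\eta)w^*+\eta\chi_lw$ lies in $\mathcal W$. Indeed, off $B$ it is a convex combination of $w^*$ and $w$, and on $B$ it equals $\eta\chi_lw$, whose slopes are below $a_1$. By (a), $J(\chi_lw)\le J(w^*)$. Letting $l\to\infty$ proves the first claim.

Taking $w=w^*+1$ gives $\int_{\mathcal G\setminus B}m\le0$. Direct integration gives $n!\int_{\mathcal G}m=-1$, and the last claim follows. ∎

**Proof of Theorem 1.**

*Step 1: the buyer's utility.* Let $x_1\ge\dots\ge x_n$. For a full allocation $q$, summation by parts gives
$$(q-q^0)\cdot x=\sum_{j=1}^Ng_j\sum_{i\le j}(q_i-q_i^0)\le\sum_{j=1}^N\min(d(q),\gamma_j)\,g_j .$$
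For $a\in[0,a_N]$, define $q^a$ by the partial sums $\sum_{i\le j}q^a_i=\min(A_j,\ j\kappa/n+a)$. These sums are concave and nondecreasing in $j$. So $q^a$ is a full allocation in $Q$. It has $d(q^a)=a$ and attains the bound. The menu therefore yields the utility $u^*$.

*Step 2: the excluded types.* Since $c>c^*$, we have $\tau<\tau_0$. By Lemma 4, $g^*$ is a convex combination of $0$ and points of $B$, so $g^*\in B$. In particular $\tau<1$.

Let $Z=\{x:\sum_ix_i<\tau\}$. Every type in $Z$ has
$$g\le\tau\mathbf 1\le(\tau/\tau_0)\,g^* ,\tag{7}$$
so its gap vector lies in $B$. Hence $u^*=0$ on $Z$, and $u^*=\kappa\bar x-\kappa\tau/n+w^*$ off $Z$.

Let $\mu_Z$ be $c$ times area on $\partial^-\cap Z$, plus $L$ times volume on $Z$. Its total mass is
$$\frac{cn\tau^{n-1}}{(n-1)!}+\frac{L\tau^n}{n!}=1 .$$
Extend (1) linearly to continuous functions, and put $\Lambda(u)=\operatorname{Rev}(u)+\int u\,d\mu_Z$. The functional $\Lambda$ ignores values on $Z$ and vanishes on constants.

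The region $x_1\ge\dots\ge x_n$ is a union of diagonal chords, one for each $g\in\mathcal G$. Along a chord, $x_n$ runs from $0$ to $1-r$. Formula (1) puts weight $c+1$ at the top of the chord, weight $-c$ at the bottom, and density $-L$ in between. The total is $m(g)$. It follows that
$$\operatorname{Rev}(u^*)=\Lambda(u^*)=\Lambda(\kappa\bar x)+J(w^*).\tag{8}$$

*Step 3: an arbitrary mechanism.* Let $u$ be the utility of a symmetrized mechanism, and put
$$w(x)=u(x)-u(\mathbf 1)+\kappa(1-\bar x).$$
Symmetry and convexity give $u(x)\ge u(\bar x\mathbf 1)\ge u(\mathbf 1)-\kappa(1-\bar x)$. So $w\ge0$. Also, $w$ is nonincreasing along chords, since $\sum_iq_i\le\kappa$.

Let $w^b(g)\ge w^t(g)$ be the values of $w$ at the bottom and the top of a chord. They have the following properties.

* The function $w^b$ lies in $\mathcal W$. At the bottom, raising $g_j$ raises the first $j$ coordinates, so the slope is at most $A_j-j\kappa/n=\gamma_j$.
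* The function $w^t$ is convex and nondecreasing, with $w^t(0)=0$. At the top, raising $g_j$ lowers the last $n-j$ coordinates. By symmetry, $u$ has a subgradient $q\in Q$ with $q_1\ge\dots\ge q_n$ at each ranked type. So $u$ falls at rate at most $\sum_{i>j}q_i\le\kappa(n-j)/n$, which is the rate at which $\kappa\bar x$ falls.

Individual rationality gives
$$\operatorname{Rev}(u)\le\Lambda(u)=\Lambda(\kappa\bar x)+\Lambda(w).\tag{9}$$

I bound $\Lambda(w)$ chord by chord. A chord with $g\notin B$ misses $Z$. Since $c+m\ge c-n>0$, it contributes at most
$$(c+m)w^t-cw^b\le mw^b .$$
On a chord with $g\in B$, all the weight of $\Lambda$ below the top is nonpositive. Replacing $w$ by $w^t$ can only raise its contribution. Summing, we get
$$\Lambda(w)\le n!\int_{\mathcal G\setminus B}mw^b-n!\int_B|m|w^t+\int w^t\,d\mu_Z .$$

By (7), the properties of $w^t$, and Jensen's inequality with $n!\int_B|m|\le1$,
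$$\int w^t\,d\mu_Z\le\frac\tau{\tau_0}w^t(g^*)\le\frac\tau{\tau_0}\,n!\int_B|m|w^t .$$
Lemma 4(c) now gives
$$\Lambda(w)\le J(w^*)-\Big(1-\frac\tau{\tau_0}\Big)n!\int_B|m|w^t\le J(w^*).$$
Together with (8) and (9), this proves part (a).

*Step 4: the case of equality.* If $u$ is optimal, every inequality above is tight. Thus $u=0$ on $Z$, and $w^t=0$ on $B$. Moreover, $w$ is constant on the part of each chord outside $Z$.

So $w^t$ equals $w^b$ off $B$ and vanishes on $B$. It therefore lies in $\mathcal W$ and satisfies $J(w^t)=J(w^*)$. By Lemma 4(a), $w^t=w^*$. Hence $u-u^*$ is constant off $Z$ and zero on $Z$. Continuity gives $u=u^*$, which is part (b).

Finally, let $u$ be the utility of any optimal mechanism. Its relabellings are nonnegative and convex, and their average is $u^*$. So $u=0$ on $Z$. For small $\varepsilon$, the function $u^*$ is affine on the convex set $\{\sum_ix_i\ge\tau,\ r\le\varepsilon\}$, and hence so is $u$. There $u$ vanishes along the hyperplane $\sum_ix_i=\tau$, so its gradient is a multiple of $\mathbf 1$. Averaging shows that the gradient is $q^0$.

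Since $q^0$ is an average of distinct permutations of $\alpha$, it is not a vertex of $Q$. This proves part (c). ∎

**Proof of Theorem 2.** Here $\gamma_j=\frac12\min(j,n-j)$. So $a_1=a_2=\frac12$, $a_3=1$, and $L\ge5$.

*Step 1: distances in $[\frac12,1)$.* We have $\varphi_2\equiv1$. For $\theta\ge1$,
$$M_2(\theta,y)=\int_0^{\min(2\theta,y)}(t-1)(y-t)\,dt .$$
Solving $M_2=0$ gives
$$\Theta_2(y)=\tfrac18\Big(3(y+1)-\sqrt{(3y-5)^2-16}\Big),\qquad y>3 .$$
This function is strictly convex and exceeds $1$. Its slope lies in $(-\frac12,0)$ for $y\ge4$.

Let $h=r-g_1-g_N$. Whenever $L(1-h)\ge4$, formula (3) and convex conjugation give
$$\max_{1/2\le a<1}\Big\{\frac r2+\Big(a-\frac12\Big)h-P(a)\Big\}=\frac{r-1}2+\frac1L\Theta_2\big(L(1-h)\big).\tag{10}$$
At $(r,h)=(1,0)$, this exceeds $1/L$.

*Step 2: distances of at least one.* For $3\le j\le N$, consider the lower set
$$E=\{\xi\in\Sigma_j(L):\xi_1+\xi_3\le L+2\}.$$
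Its complement is a simplex of volume $2^{2-j}(L-2)^j/j!$, on which $\xi_1-1$ has mean $(jL+2)/(2j+2)$. Hence
$$(j+1)!\,\nu(E)=L^j(L-j-1)-2^{1-j}(L-2)^j(jL+2).$$
For $j=3$, this equals $(L^4-24L^2+16)/4>0$. When $j$ rises to $j+1\le N$, the ratio of the second term to the first is multiplied by at most
$$\frac{L-2}{2L}\cdot\frac{j+1}j\cdot\frac{L-j-1}{L-j-2}.$$
If $L\ge j+4$, this factor is at most $\frac12\cdot\frac43\cdot\frac32=1$. If $L=j+3$, it equals $(j+1)^2/(j(j+3))\le1$. So $\nu(E)>0$ for all these $j$.

On $E$ we have $\sum_{i\le j}\omega_i\xi_i\le a_jL-L/2+1$. Lemma 2 gives $\Theta_j(L)\le a_jL-L/2+1$. By (6), $P(a)\ge\frac12-\frac1L$ for every $a\ge1$.

*Step 3: conclusion.* At $(r,h)=(1,0)$, a distance $a\ge1$ therefore contributes at most $1/L$ to the maximum defining $w^*$. A distance $a<\frac12$ contributes at most $1/(2L)$. By continuity, $w^*$ equals (10) on a nonempty open subset of $\mathcal G$.

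There $\partial w^*/\partial h$ is strictly increasing in $h$. So $\nabla u^*$ does not agree a.e. with a function taking countably many values. If an optimal mechanism had a countable menu, its symmetrization would have one too. This contradicts Theorem 1(b). ∎

## B. Proofs in Section 4

**Proof of Theorem 3.** Put $b=\max_ib_i$ and $f_0=\min_Xf>0$. Statement 1 clearly implies statement 2.

*Step 1: the best item prices earn $c+\rho$ for large $c$.* Write the prices as $c+\delta+p_j$, with $\min_jp_j=p_i=0$. We may assume $p_j\le b$ and $\delta\le b$. Let $R(p)$ be the upgrade revenue, which is continuous in $p$.

Suppose some surcharges other than $p_i$ are zero. Raising them slightly lowers no type's payment and raises the payment of a positive measure of types. So such a $p$ has $R(p)<\rho$. By compactness, there is $0<\eta\le\min_jb_j$ such that $R(p)\le\rho-\eta$ whenever $p_j\le\eta$ for some $j\ne i$.

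If $\delta\le0$, the revenue is at most $c+\rho$, and this value is attained. If $\delta>0$, the revenue is at most
$$c+\delta+R(p)-c\Pr(x_j<\delta+p_j\text{ for all }j).$$
For $\delta\ge\eta$, the probability is at least $f_0\eta^n$. For $\delta<\eta$, either $R(p)\le\rho-\eta$ or the probability is at least $f_0\delta\eta^{n-1}$. In every case the revenue is at most $c+\rho$ once $cf_0\eta^n\ge b$.

*Step 2: statement 3 implies statement 1.* Let $x^*=t(\mathbf 1-e_i)$. Functions in $\mathcal V$ are nondecreasing, so we may assume $t\le\min_jb_j$. Given a mechanism with utility $u$, define
$$v(x)=\min_{x'\in X}\Big\{u(x')+\max_j(x_j-x_j')\Big\}.$$
This function is convex and nondecreasing, and $v(x+s\mathbf 1)=v(x)+s$. So $v\in\mathcal V$.

Clearly $v\le u$ on $X$. For $x$ on an upper face we have $\max_j(x_j-x'_j)\ge0$, and incentive compatibility gives $u(x)-u(x')\le\max_j(x_j-x_j')$. So $v=u$ on the upper faces.

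Thus $h=u-v$ is nonnegative, vanishes on $\partial^+$, and is nonincreasing along diagonals. By the divergence theorem,
$$I:=\int_X\Big(1-\sum_jq_j\Big)dx=\int_{\partial^-}h .$$
Also $\int_Xh\le bI$. Integration by parts gives
$$R(h)=-\int_Xh\,\big((n+1)f+x\cdot\nabla f\big)\le CI,$$
where $C$ depends only on $f$ and $X$. Using (4), we obtain
$$\operatorname{Rev}(u)\le c+R(v)-(cf_0-C)I\le c+\rho-v(x^*)-(cf_0-C)I .$$

The set $\{x\in X:x\le x^*\}$ lies in a lower face and has area $t^{n-1}$. On it, $h\ge-v\ge-v(x^*)$. Hence $I\ge t^{n-1}\max\{-v(x^*),0\}$. So $\operatorname{Rev}(u)\le c+\rho$ once $(cf_0-C)t^{n-1}\ge1$.

*Step 3: statement 2 implies statement 3.* By Step 1, there is a $c$ at which no mechanism earns more than $c+\rho$. Choose $i$ with $\rho_i=\rho$, and let $v^\circ\ge x_i$ be the utility of the corresponding item prices. Let $x^*=t(\mathbf 1-e_i)$, with $0<t\le b$ to be chosen.

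Take $v\in\mathcal V$. Adding a constant to $v$ does not change (4), so assume $v(x^*)=0$. Let $q$ be a subgradient of $v$ at $x^*$, and put $\sigma=\sum_{j\ne i}q_j$. Then $v(x)\ge q\cdot x-t\sigma$. Define
$$\tilde v=\tfrac12(v^\circ+v-t\sigma)\ \ge\ \tfrac12(x_i+q\cdot x)-t\sigma .$$

If $\tilde v(x)<0$, then $x_i<2t\sigma$. Moreover $x_j<2nt$ for the item $j\ne i$ with the largest $q_j$. So $\Pr(\tilde v<0)\le C't^2\sigma$, with $C'$ independent of $v$ and $t$.

The function $\tilde v^+$ is the utility of a mechanism. Each excluded type would have paid at most $c+2b$ under $\tilde v$. Therefore
$$c+\rho\ge\operatorname{Rev}(\tilde v^+)\ge c+\tfrac12\big(\rho+R(v)+t\sigma\big)-(c+2b)C't^2\sigma .$$
For $t\le1/(2(c+2b)C')$, this gives $R(v)\le\rho$. The choice of $t$ does not depend on $v$, so (4) holds.

*Part (a).* Let $j\ne i$, and let $v\ge x_j$ attain $\rho_j$. Then (4) gives $\rho_j+t\le\rho$. So $i$ is the unique maximizer.

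*Part (b).* The two maxima in the statement are $\rho_1$ and $\rho_2$. Necessity follows from (a). For sufficiency, suppose $t=\rho_1-\rho_2>0$. Take $i=1$, and put $s=x_2-x_1$.

On $X$, every $v\in\mathcal V$ is a constant plus a mixture of the functions $x_1+(s-p)^+$ with $p\in[-b_1,b_2]$. The point $(0,t)$ lies in $X$. For one such function, the left side of (4) is
$$p\Pr(s\ge p)+(t-p)^+ .$$
For $p\ge t$, this is at most $\rho_1$. For $0\le p<t$, it is at most $t\le\rho_1$. For $p<0$, it equals $t+|p|\Pr(s<p)\le t+\rho_2=\rho_1$. So (4) holds.

*Part (c).* First let $f$ be uniform on $[0,1]^n$, and use the notation of Section 3 with $\gamma_j=1-j/n$. The menu of Theorem 1, without the fee $\tau/n$, has utility $v^*\in\mathcal V$ equal to $\bar x+w^*$ on the cube. It satisfies $R(v^*)=J(w^*)$. I claim that $J(w^*)>\rho$.

Take item prices attaining $\rho$, and let $p>0$ be their smallest upgrade surcharge. Symmetrize the utility and subtract $\bar x$. The result is a function $w\in\mathcal W$ with $J(w)=\rho$, and it vanishes exactly on $\{r\le p\}$. If the claim fails, Lemma 4(a) gives $B=\{r\le p\}$.

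By Lemma 4(b) and (c), we then have $p\le1-1/L$ and $\int_p^1(Lr-n)r^{n-2}dr\le0$. The factor $Lr-n$ is antisymmetric about $1-1/L$, and $r^{n-2}$ is strictly increasing because $n\ge3$. So $p<1-2/L$.

Since $w^*(pe_1)=0$, we have $P(a)\ge pa$ for all $a$. Also $P(1/n)=(1-2/L)/n>p/n$. By lower semicontinuity, $\min_{a\ge1/n}P(a)>p/n$. Distances $a<1/n$ cost $(1-1/L)a$. It follows that $w^*(re_N)=0$ for some $r>p$. This contradicts $B=\{r\le p\}$ and proves the claim.

The surcharges under $v^*$, and under all the item prices defining $\rho$, lie in $[0,1]$. So the strict inequality $R(v^*)>\rho$ persists for every density close enough to the uniform one in $L^1$. Since $v^*\ge0$ on $\mathbb R^n_+$, condition (4) fails for each such density. ∎
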